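# Exponential Lower Bounds for Safeguarded Infeasible-Interior-Point Potential Reduction

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tütüncü's potential-reduction method for linear programming accepts any heuristic step that decreases a potential function sufficiently and preserves one centrality inequality on an auxiliary variable. We show that these two safeguards already force exponentially many steps. For suitable problems with $n$ variables, every polygonal path from the all-ones point to a terminal point has $\Omega(2^{n/4})$ segments, provided that the inequality holds and the potential is nonincreasing along it. The directions are arbitrary, and no neighborhood of the central path is imposed. The data have exponentially many digits, and the stopping tolerances are chosen accordingly.

If the residuals are polynomially bounded along the path, or if the problem and starting point are rescaled, the bound becomes $\Omega(2^{n/2})$. For the centrality parameters that the method uses, its dependence on the tolerance is then optimal up to a constant factor. The bound $\Omega(2^{n/2})$ also holds for Tütüncü's own directions with separate primal and dual step sizes, the primal one nonnegative, when the safeguards are imposed only at the iterates. Finally, we give problems of polynomial encoding length on which exponentially many segments are needed from the all-ones point if the residuals, the gap and the complementarity stay polynomially bounded.

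**Key words:** linear programming, potential functions, infeasible-interior-point methods, self-dual embedding, lower bounds.

**AMS Subject classification:** 90C05, 90C51.

## 1 Introduction

We study the number of steps that an infeasible-start method needs on the pair of problems

$$(LP)\quad \min\{c^Tx: Ax=b,\ x\ge 0\},\qquad (LD)\quad \max\{b^Ty: A^Ty+s=c,\ s\ge0\},$$

where $A\in\mathbb R^{m\times n}$ has rank $m$.

Tütüncü [11] gave a method for these problems that constrains its iterates very little. It carries one extra variable $\kappa$ and enforces two safeguards: a potential function $\psi$ must decrease, and $\kappa\ge\lambda(x^Ts+\kappa)/(n+1)$ must hold for a small fixed $\lambda$. No lower bound is placed on an individual product $x_is_i$. Primal and dual step sizes may differ, and the Newton direction may be replaced by any heuristic that does well enough. The method finds an $\epsilon$-approximate solution, or proves that all primal or all dual feasible solutions have norm above $\gamma$. Its iteration bound is $n^{3/2}$ times a factor logarithmic in $\gamma/\epsilon$ and the other parameters. We ask how much the best possible heuristic could gain.

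Known lower bounds do not answer this question. Todd and Ye [9] and Bertsimas and Luo [6] treat particular search directions. Allamigeon, Benchimol, Gaubert and Joswig [1] proved an exponential lower bound for arbitrary polygonal paths, which was extended to general barriers in [3, 14] and developed further in [2, 8]. Those results concern feasible paths in a neighborhood of a central path. The two safeguards impose no such neighborhood. In fact, from a feasible centered point they permit a single segment to an approximate solution (Remark 2.1). Any obstruction has to come from infeasibility.

We construct such an obstruction. Suppose that $\lambda\le1/(2n+2)$, as is the case in [11], and that $\gamma$ exceeds the norm of a feasible solution. Consider paths from the all-ones point that satisfy the centrality inequality and keep the residuals polynomially bounded. On our problems they need

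$$\Omega\left(\frac{\ln(1/\epsilon)}{\ln(1/\lambda)}\right)$$

segments, for tolerances small enough that this ratio reaches the order of $2^{n/2}$. We also show that this order suffices for every linear program. If the bound on the residuals is replaced by monotonicity of $\psi$, we obtain the square root of the lower bound. After a rescaling we obtain the full bound under the weaker condition that $\psi$ never exceeds its initial value.

Thus no heuristic that respects both safeguards along its steps has an iteration bound polynomial in $n$ alone. For arbitrary directions, some condition between the iterates is unavoidable, since a method could otherwise jump to a solution. For the directions of [11], with a nonnegative primal step size, we need conditions only at the iterates.

Our last result concerns the complementarity $x^Ts$, which the method of [11] allows to grow. As discussed there, Todd and Ye [10] obtained only pseudo-polynomial bounds when earlier infeasible methods were required to reach a comparable conclusion. We show that from the all-ones point, every polygonal path that keeps $x^Ts$, the infeasibilities and the gap polynomially bounded can be exponentially long, even when each entry of the data has $O(n)$ bits.

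The polytopes we use are built by repeated reflection. This device is due to Ben-Tal and Nemirovski [5] and was put in general form by Kaibel and Pashkovich [7]. Cubes with exponentially large shadows are classical; see [4]. Counting the segments of a path in a thin nonconvex region follows [1, 2]. Our contribution is to show that the safeguards confine an infeasible path to such a region.

Section 2 describes the safeguards and proves the upper bound. Section 3 constructs the hard problems. Sections 4 and 5 treat arbitrary directions and the directions of [11], respectively. Section 6 deals with bounded complementarity and concludes. We write $e$ for the vector of ones, $\|\cdot\|$ for the Euclidean norm, $X$ and $S$ for the diagonal matrices of $x$ and $s$, and $N=n+1$.

## 2 The two safeguards and the self-dual embedding

A *point* is a vector $z=(x,y,s,\kappa)$ with $x,s,\kappa\ge0$. Its residuals are

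$$r_P=Ax-b,\qquad r_D=A^Ty+s-c,\qquad r_G=c^Tx+\kappa-b^Ty.$$

Put $F=\max\{\|r_P\|,\|r_D\|,r_G\}$ and $\mu=(x^Ts+\kappa)/N$. When $x,s,\kappa>0$ we have $F>0$, and the potential function of [11] is

$$\psi(z)=2N\ln F(z)-\sum_{i=1}^n\ln x_is_i-\ln\kappa .$$

At other points we set $\psi=+\infty$. For $0<\lambda\le1$, the *$\lambda$-condition* is the inequality $\kappa\ge\lambda\mu$.

A point is *terminal* if it passes one of the stopping tests of [11]:

$$\max\{\|r_P\|,\|r_D\|,c^Tx-b^Ty\}<\epsilon, \tag{1}$$

$$-c^Tx>\gamma\|Ax\|\quad\text{or}\quad b^Ty>\gamma\|A^Ty+s\|. \tag{2}$$

A *path with $K$ segments* is a polygonal path through points $z^0,\dots,z^K$. We call $z^0$ *centered* if $x_i^0s_i^0=\kappa^0=1$ for all $i$, and we write $F^0=F(z^0)$. The *all-ones point* is $(e,0,e,1)$.

Our lower bounds use only two properties of $\psi$.

**Lemma 2.1**

(i) *If $z^0$ is centered, $\psi(z)\le\psi(z^0)$, and $z$ satisfies the $\lambda$-condition, then $F(z)^2\le (F^0)^2\kappa/\lambda$.*

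(ii) *If $\psi$ is finite and nonincreasing on the segment from $z$ to $z'$, then $F(z')\le 2NF(z)$.*

PROOF: In (i), $\psi(z^0)=2N\ln F^0$. The arithmetic-geometric mean inequality gives $F^2\le(F^0)^2\mu$, and $\mu\le\kappa/\lambda$.

For (ii), parametrize the segment by $[0,1]$. Since $F$ is convex, its left derivative at $1$ is at least $F(z')-F(z)$. Each of the $2N-1$ terms $-\ln x_i$, $-\ln s_i$, $-\ln\kappa$ has derivative at least $-1$ there. Hence $0\ge 2N(1-F(z)/F(z'))-(2N-1)$, which is the claim. $\square$

The embedding of Ye, Todd and Mizuno [13] at a positive point $z^0$ has the linear equations

$$\begin{aligned}Ax-b\tau&=\theta r_P^0,& A^Ty+s-c\tau&=\theta r_D^0,\\ c^Tx+\kappa-b^Ty&=\theta r_G^0,\quad& (r_D^0)^Tx-(r_P^0)^Ty+r_G^0\tau&=N\mu^0.\end{aligned}\tag{3}$$

Every solution satisfies

$$x^Ts+\tau\kappa=N\mu^0\theta. \tag{4}$$

Suppose that $z^0$ is centered. For each $\theta\in(0,1]$ there is a unique solution with $w=(x,\tau,s,\kappa)>0$ and $x_is_i=\tau\kappa=\theta$ for all $i$. These solutions form the central path of the embedding. It is continuous in $\theta$, and at $\theta=1$ it passes through $z^0$ with $\tau=1$.

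Chords of this path give the upper bound against which our lower bounds will be measured. Inequality (5) below is the near-monotonicity property of Vavasis and Ye [12].

**Theorem 2.1** *Consider any linear program and any centered point $z^0$. Let $\lambda\le1/(2N)$, $0<\epsilon\le F^0$ and $\gamma>1$. There is a path from $z^0$ to a terminal point with at most*

$$\frac{\ln(F^0/\epsilon)}{\ln(1/\lambda)}+1$$

*segments, along which the $\lambda$-condition holds, $\psi$ is nonincreasing, and $F\le2NF^0$.*

PROOF: Map each positive solution of (3) to the point $(x,y,s,\kappa)/\tau$. This map takes segments to segments. At the image point,

$$F=F^0\theta/\tau,\qquad \psi=\psi(z^0)-\sum_{i=1}^{2N}\ln(w_i/\theta),$$

and the $\lambda$-condition reads $\tau\kappa\ge\lambda\theta$.

Take central solutions $w,w'$ with parameters $\theta>\theta'$. Applying (4) to their midpoint gives $x^Ts'+s^Tx'+\tau\kappa'+\kappa\tau'=N(\theta+\theta')$. Therefore

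$$\sum_i \frac{w_i}{w_i'}=\frac{N(\theta+\theta')}{\theta'},\qquad \frac{\kappa'}{\kappa}=\frac{\tau\kappa'}{\theta}\le2N. \tag{5}$$

In particular, $\kappa\le2N$ on the whole central path.

Along the chord from $w$ to $w'$, the normalized vector $w/\theta$ traverses a segment. The function $\psi$ is convex on that segment, and by (5) its derivative at the far end is $-2N+N(\theta+\theta')/\theta<0$. So $\psi$ is nonincreasing along the chord.

At every point of the chord, the ratio of the variables $\theta$ and $\tau$ is at most $\max\{\kappa,\kappa'\}$, and the variable $\kappa$ is at least $\min\{\kappa,\kappa'\}$. Thus $F\le2NF^0$, and the $\lambda$-condition holds on the chord whenever $\lambda\le\kappa'/\kappa\le1/\lambda$.

Start from $\theta_0=1$, and suppose that $\kappa(\theta_l)=\lambda^l$. If $\kappa(\theta)=\lambda^{l+1}$ for some $\theta<\theta_l$, take this value as $\theta_{l+1}$ and follow the chord. At $\theta_l$ we have $F=F^0\lambda^l$, so (1) holds within the stated number of chords if this process continues.

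Otherwise $\lambda^{l+1}<\kappa(\theta)\le2N\lambda^l$ on $(0,\theta_l]$, and one more chord may go to any such $\theta$. As $\theta\to0$, the quantity $\kappa/\tau=\kappa^2/\theta$ tends to infinity while $F$ stays bounded. At the image point, $b^Ty-c^Tx$ therefore tends to infinity while $Ax$ and $A^Ty+s$ stay bounded. Hence (2) holds for small $\theta$. $\square$

**Remark 2.1** Neither safeguard is an obstacle by itself. Without the $\lambda$-condition, one chord suffices in the proof above. Without control of $\psi$ or $F$, two segments suffice: first make $\kappa$ very large, and then move $(x,y,s)$ straight to a terminal point. Also, if the centered point $z^0$ is primal and dual feasible, then (3) and (4) force $\tau=1$. In that case every chord satisfies both safeguards.

## 3 A family of hard problems

Fix $k\ge3$ and $\lambda\in(0,1]$, and put

$$n=2k+2,\qquad J=2^k-1,\qquad \Lambda=\lceil N/\lambda\rceil\ge9,\qquad R_i=\Lambda^{2^i-1}.$$

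The $\lambda$-condition implies $x^Ts\le\Lambda\kappa$.

The variables are $x=(t,\xi_1,\dots,\xi_k,\eta_1,\dots,\eta_k,v)$. Define linear forms in $(t,\xi)$ by

$$p_0=q_0=t,\qquad p_i=p_{i-1}+\xi_i,\qquad q_i=q_{i-1}-\xi_i/R_i.$$

At $x=e$ we have $p_i=i+1$, and $q_i$ takes a value $\bar q_i\in[3/4,1]$. Set $\bar\eta_i=R_i\bar q_{i-1}-(i+1)$. Since $R_i\ge4(i+1)$, we have $\bar\eta_i\ge R_i/2$. Let $Q$ be the set of $x\ge0$ satisfying

$$\eta_i-\frac{R_iq_{i-1}-p_i}{\bar\eta_i}=0\quad(1\le i\le k),\qquad v-\frac{q_k}{\bar q_k}=0,\qquad t=1. \tag{6}$$

By construction $e\in Q$. The next lemma shows that the least value of $e^Tx$ on a slice of $Q$ behaves like $1/v$ over exponentially many scales.

**Lemma 3.1**

(i) *Every $x\in Q$ satisfies $0<v\le4/3$ and $e^Tx\ge1/v$.*

(ii) *For every $v\in[2\Lambda^{-J},1]$ there is an $x\in Q$ with last coordinate $v$ and $e^Tx\le3\Lambda/v$.*

PROOF: On $Q$ we have

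$$p_iq_i=p_{i-1}q_{i-1}+\bar\eta_i\,\xi_i\eta_i/R_i .$$

Hence $p_kq_k\ge1$. As $1\le p_k\le e^Tx$, $q_k\le1$ and $v=q_k/\bar q_k$, part (i) follows. We also have $\eta_i\le R_i/\bar\eta_i\le2$, so that $e^Tx\le p_k+\Lambda$ on $Q$.

We claim that the first $i$ pairs of variables can be chosen nonnegative, in accordance with (6), so that $(p_i,q_i)=(\Lambda^j,\Lambda^{-j})$ for any given $j\in\{0,\dots,2^i-1\}$. This is clear for $i=0$. Suppose that exponent $j$ has been reached at level $i-1$. Then $R_iq_{i-1}-p_{i-1}>0$. Taking $\xi_i=0$ keeps the exponent $j$. Taking $\eta_i=0$ gives $(p_i,q_i)=(R_iq_{i-1},p_{i-1}/R_i)$, whose exponent is $2^i-1-j$. This proves the claim.

For (ii), choose $j\in\{1,\dots,J\}$ with $\Lambda^{-j}\le\bar q_kv\le\Lambda^{1-j}$. A convex combination of the points with exponents $j-1$ and $j$ has last coordinate $v$. It satisfies $p_k\le\Lambda^j\le4\Lambda/(3v)$, and therefore $e^Tx\le3\Lambda/v$. $\square$

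Now let

$$\Lambda^{2-2^k}\le\epsilon\le\Lambda^{-1},\qquad \gamma_0=3\Lambda/\epsilon,\qquad M=9\Lambda^3/\epsilon,\qquad W=16M/\epsilon.$$

The problem $P(k,\lambda,\epsilon)$ has cost vector $c=e$. Its constraints are the equations (6), each multiplied by $W$, followed by the last row $v=\epsilon$. We call the multiplied rows *heavy*. The matrix has full row rank, and the data are rational if $\epsilon$ is.

The all-ones point satisfies the heavy rows and is dual feasible, and it has $F^0=N$. By Lemma 3.1, the optimal value lies in $[1/\epsilon,\gamma_0]$. An optimal solution $x^*$ has norm at most $\gamma_0$, so every point satisfies

$$b^Ty\le (x^*)^T(A^Ty+s)\le\gamma_0\|A^Ty+s\|. \tag{7}$$

Since also $c^Tx\ge0$, no point passes test (2) when $\gamma\ge\gamma_0$. Every terminal point then has $v<2\epsilon$.

A heuristic step may violate the heavy rows. The weight $W$ makes Lemma 3.1 stable under such violations.

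**Lemma 3.2** *Let $x\ge0$ have last coordinate $v$ and satisfy $\|Ax-b\|\le M$.*

(i) *We have $e^Tx+1\ge1/(v+\epsilon)$.*

(ii) *For each $\omega\in(0,1/8]$ there is a $u\ge0$ such that*

$$Au-b=\omega(Ax-b),\qquad e^Tu\le\frac{4\Lambda}{\omega(v+\epsilon)}.$$

PROOF: Put $\delta=2M/W=\epsilon/8$, and note that $2n\delta\le1$. There is a vector $d$ with $\|d\|_\infty\le\delta$ such that $x-d$ satisfies (6). To find it, correct the row for $t$ by a multiple of $e$, which does not affect the other heavy rows. Then correct each of those rows through its own variable $\eta_i$ or $v$.

The vector $(x-d+\delta e)/(1+\delta)$ belongs to $Q$. Its last coordinate is at most $v+2\delta$, and its coordinate sum is at most $e^Tx+1$. Lemma 3.1(i) gives (i), and it also gives $v\le2$.

For (ii), let $d_v$ be the last coordinate of $d$, and put

$$v'=(1-\omega)\epsilon+\omega v,\qquad \hat v=\frac{v'-\delta-\omega d_v}{1-\delta}.$$

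Then $\epsilon/2+\omega v\le\hat v\le1$. In particular, $\hat v\ge2\Lambda^{-J}$ and $\hat v\ge\omega(v+\epsilon)$. Let $\hat x\in Q$ be given by Lemma 3.1(ii) for $\hat v$, and set $u=(1-\delta)\hat x+\delta e+\omega d$. This vector is nonnegative and has the required residual. Moreover, $e^Tu\le3\Lambda/\hat v+1\le 4\Lambda/\hat v$. $\square$

## 4 A lower bound for arbitrary search directions

Lemma 3.2(i) says that $x$ must be large before $v$ can be small. We now show that the $\lambda$-condition gives a converse: $v$ must be small before $x$ can be large.

For $H\ge1$, call a point of $P(k,\lambda,\epsilon)$ *$H$-controlled* if it satisfies the $\lambda$-condition and

$$\|r_P\|\le M,\qquad \|r_D\|\le H,\qquad r_G\le H+\kappa/2. \tag{8}$$

**Lemma 4.1** *Every $H$-controlled point satisfies*

$$\max\{e^Tx+1,\ \kappa,\ b^Ty\}\le\frac{H^2\Lambda^5}{v+\epsilon}.$$

PROOF: Take $\omega=1/(8H\Lambda)$ and let $u$ be as in Lemma 3.2(ii). Then $e^Tu\le B$, where $B=32H\Lambda^2/(v+\epsilon)\ge1$. Put $E=e^Tx+\kappa/2$.

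We have $A(u-\omega x)=(1-\omega)b$ and $\|c+r_D\|_\infty\le2H$. Since $s^Tu\ge0$ and $x^Ts\le\Lambda\kappa$,

$$\begin{aligned}(1-\omega)\,b^Ty&=(c+r_D-s)^T(u-\omega x)\\ &\le2HB+2H\omega\, e^Tx+\omega\Lambda\kappa\ \le\ 2HB+E/4.\end{aligned}$$

Thus $b^Ty\le3HB+E/3$. The last inequality in (8) says that $E\le H+b^Ty$. Together these give $E\le6HB$ and $b^Ty\le5HB$. Each of the three quantities in the lemma is therefore at most $12HB=384H^2\Lambda^2/(v+\epsilon)$, and $384\le\Lambda^3$. $\square$

**Proposition 4.1** *Let $z$ and $z'$ be points whose midpoint is $H$-controlled, and suppose that $\|Ax'-b\|\le M$. Then*

$$v+\epsilon\le H^2\Lambda^6\,(v'+\epsilon).$$

PROOF: Denote midpoint values by a tilde. By Lemmas 3.2(i) and 4.1,

$$\frac1{v'+\epsilon}\le e^Tx'+1\le2(e^T\tilde x+1)\le\frac{2H^2\Lambda^5}{\tilde v+\epsilon}\le\frac{4H^2\Lambda^5}{v+\epsilon}.\qquad\square$$

We can now state the main result. Write

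$$\ell=\frac{\ln(1/(3\epsilon))}{\ln\Lambda}.$$

For the smallest permitted tolerance, $\ell\ge2^k-3=2^{n/2-1}-3$, whatever the value of $\lambda$.

**Theorem 4.1** *Let $(A,b,c)$ be the data of $P(k,\lambda,\epsilon)$. In each case below, consider a path with $K$ segments that ends at a terminal point and satisfies the $\lambda$-condition throughout.*

(a) *Suppose that the path starts at the all-ones point, $\gamma\ge\gamma_0$, and $F\le H$ along the path. Then*

$$K\ge\frac{\ln(1/(3\epsilon))}{\ln(H^2\Lambda^6)}.$$

*In particular, $K\ge\ell/12$ if $H\le\Lambda^3$.*

(b) *Suppose that the path starts at the all-ones point, $\gamma\ge\gamma_0$, and $\psi$ is nonincreasing along the path. Then $K\ge\sqrt{\ell/11}$.*

(c) *For the problem with data $(MA,b,Mc)$ and any $\gamma>1$, suppose that the path starts at the centered point $z^0=(e/M,0,Me,1)$ and that $\psi\le\psi(z^0)$ along it. Then $K\ge\ell/10$.*

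PROOF: Suppose that a path for $P(k,\lambda,\epsilon)$ goes from $v=1$ to $v<2\epsilon$, that $\|r_P\|\le M$ along it, and that the midpoint of its $l$th segment is $H_l$-controlled. Proposition 4.1 gives

$$\prod_{l=1}^K H_l^2\Lambda^6\ge\frac1{3\epsilon}=\Lambda^{\ell}. \tag{9}$$

(a) If $H\le M$, apply (9) with $H_l=H$. If $H>M$, the claimed bound is less than one, and it holds because the starting point is not terminal.

(b) By Lemma 2.1(ii) and convexity of $F$, on the $l$th segment we have

$$F\le N(2N)^l\le H_l:=\Lambda^{1+3l/2}.$$

If $H_K\le M$, then (9) gives $\ell\le\sum_{l=1}^K(8+3l)\le11K^2$. If $H_K>M$, then $\ell\le1+3K/2\le11K^2$.

(c) Map each point $(x,y,s,\kappa)$ of the path to the point $(Mx,y,s/M,\kappa)$ of $P(k,\lambda,\epsilon)$. This preserves $r_P$, $r_G$ and $\mu$, divides $r_D$ by $M$, and takes $z^0$ to the all-ones point. The scaled problem has a feasible solution of norm at most $\gamma_0/M\le1$, so it admits no point passing (2). Hence the image path ends with $v<2\epsilon$.

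In terms of the image, the function $F$ of the scaled problem is

$$F_*=\max\{\|r_P\|,M\|r_D\|,r_G\},$$

and its initial value is $N$. Lemma 2.1(i) gives $F_*^2\le\Lambda^2\kappa$. If $F_*\ge\sqrt n$, then (7) yields

$$\kappa\le F_*+b^Ty\le F_*+\gamma_0(\sqrt n+F_*)\le3\gamma_0F_*.$$

So $F_*\le3\gamma_0\Lambda^2=M$ in every case, which gives $\|r_P\|\le M$ and $\|r_D\|\le1$. Furthermore, $r_G\le\Lambda\sqrt\kappa\le\Lambda^2/2+\kappa/2$. Every point of the image path is thus $\Lambda^2$-controlled, and (9) gives $\ell\le10K$. $\square$

**Corollary 4.1** *Let $\lambda\le1/(2N)$. In case (a) with $2N^2\le H\le\Lambda^3$, and in case (c), the least possible number of segments lies between $\ell/12$ and $2\ell+3$.*

PROOF: Apply Theorem 2.1 with $F^0=N$. Both $\Lambda$ and $3N$ are at most $\lambda^{-2}$, so $\ln(N/\epsilon)=\ell\ln\Lambda+\ln(3N)\le(2\ell+2)\ln(1/\lambda)$. $\square$

**Remark 4.1** These steps are not spent refining an already accurate solution. Suppose that a path ends as soon as $c^Tx$ or $b^Ty$ reaches half of the optimal value. If its last point is $H$-controlled, Lemma 4.1 gives $v+\epsilon\le2\epsilon H^2\Lambda^5$ there. This costs one more factor in (9). All bounds of Theorem 4.1 therefore hold for such paths with $K+1$ in place of $K$.

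## 5 A lower bound for the potential-reduction algorithm

Algorithm 1 of [11] checks its safeguards only at the iterates. Its steps might leave the controlled region and re-enter it much further on, so Theorem 4.1 does not apply directly. We use the Newton equations to exclude this.

The algorithm forms the embedding (3) at the current point $z$, with $\tau=\theta=1$. It computes a direction that preserves (3) and, up to a positive factor, satisfies

$$S\Delta x+X\Delta s=\sigma\mu e-XSe,\qquad \kappa\Delta\tau+\Delta\kappa=\sigma\mu-\kappa.$$

It takes $\sigma=1$ when $\kappa<2\lambda\mu$, and $\sigma=1/2$ otherwise. Its search direction is a positive multiple of $dz=\Delta z-\Delta\tau\,z$. Equation (4) gives $\Delta\theta=\sigma-1$. With $\nu=\Delta\tau+1-\sigma$, substitution yields

$$A\,dx=-\nu r_P,\qquad A^Tdy+ds=-\nu r_D,\qquad c^Tdx+d\kappa-b^Tdy=-\nu r_G, \tag{10}$$

$$S\,dx+X\,ds=\sigma\mu e-(2\nu+2\sigma-1)XSe,\qquad d\kappa=\sigma\mu-(2\nu+2\sigma-1)\kappa. \tag{11}$$

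We allow more freedom than the algorithm does. A *homogeneous Newton step* from $z$ leads to a point

$$z^+=(x+\alpha_Pdx,\ y+\alpha_Ddy,\ s+\alpha_Dds,\ \kappa^+),$$

where $\alpha_P\ge0$, $\alpha_D$ is any real number, and $\kappa^+$ is any positive number. The parameter $\sigma$ may be chosen anywhere in $[0,1/2]$, and anywhere in $[0,1]$ if $\kappa\le\mu$.

**Lemma 5.1** *Let $(y,s)$ be dual feasible for $P(k,\lambda,\epsilon)$. Put $D=b^Ty$ and $Y=-y_m$, where $y_m$ is the multiplier of the row $v=\epsilon$. Then*

$$x^Ts=e^Tx-D+Y(v-\epsilon)\quad\text{for all }x\in Q. \tag{12}$$

*If $D\ge6\Lambda$, then $Y\ge D^2/(12\Lambda)$.*

PROOF: Identity (12) follows from $s=e-A^Ty$. Weak duality gives $D\le3\Lambda/\epsilon$, so $v=6\Lambda/D$ lies in $[2\epsilon,1]$. Apply (12) to the vector given by Lemma 3.1(ii) for this $v$. We obtain $D/2\le Y(v-\epsilon)$, and hence $Y\ge D/(2v)$. $\square$

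**Theorem 5.1** *Let $\gamma\ge\gamma_0$. Suppose that $K$ homogeneous Newton steps lead from the all-ones point to a terminal point of $P(k,\lambda,\epsilon)$. If every iterate satisfies the $\lambda$-condition and $\psi\le\psi(z^0)$, then $K\ge\ell/10$.*

PROOF: By (10), all iterates are dual feasible and have $x\in Q$. Lemma 2.1(i) gives $r_G\le\Lambda\sqrt\kappa$, so they are $\Lambda^2$-controlled. It suffices to prove that

$$v\ge2\epsilon\quad\Longrightarrow\quad v^+\ge v/\Lambda^{10},$$

since the first iterate with $v<2\epsilon$ then has index at least $\ell/10$.

Let $v\ge2\epsilon$, and put $r=v-\epsilon\ge v/2$ and $U=\Lambda^9/v$. From Lemma 4.1, (8) and (12),

$$e^Tx\le U,\qquad \kappa\le U,\qquad |D|\le U,\qquad Y\le\frac{\Lambda\kappa+D}{r}\le\frac{4\Lambda U}{v}. \tag{13}$$

Assume that $v^+<v/\Lambda^{10}$. Then $Z:=e^Tx^+>\Lambda U\ge9U$ by Lemma 3.1(i). The last row of the first equation in (10) gives $\alpha_P\nu=(v-v^+)/r\in(0,2]$. As $\alpha_P\ge0$, it follows that $\nu>0$ and

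$$c^Tdx=\frac{Z-e^Tx}{\alpha_P}>4\nu U.$$

We first bound the dual objective direction from below. By (10), (11) and (13),

$$\begin{aligned}b^Tdy&=c^Tdx+\nu(e^Tx-\kappa-D)+\sigma\mu+(1-2\sigma)\kappa\\ &>\sigma\mu+(1-2\sigma)\kappa\ \ge\ (1-\sigma)\lambda\mu.\end{aligned} \tag{14}$$

The last inequality uses $\kappa\ge\lambda\mu$ if $\sigma\le1/2$, and $\kappa\le\mu$ otherwise.

Next we bound $dY=-dy_m$ from above. Dual feasibility and (10) give

$$s^Tdx+x^Tds+d\kappa=-\nu(r_G+rY)+r\,dY=-\nu N\mu+r\,dY,$$

where the second equality is (12). By (11), the left-hand side equals $(1-\sigma-2\nu)N\mu$. Using (14), we conclude that

$$dY=\frac{(1-\sigma-\nu)N\mu}{r}\le\frac{2\Lambda}{v}\,b^Tdy. \tag{15}$$

Since $z^+$ is $\Lambda^2$-controlled, $D^+\ge Z-\Lambda^2>8U$. In particular $D^+>D$, and (14) shows that $\alpha_D>0$. Now (13) and (15) give

$$Y^+\le Y+\frac{2\Lambda}{v}(D^+-D)\le\frac{\Lambda}{v}(6U+2D^+)\le\frac{3\Lambda D^+}{v}.$$

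On the other hand, $Y^+\ge(D^+)^2/(12\Lambda)$ by Lemma 5.1. Hence $D^+\le36\Lambda^2/v<U$, a contradiction. $\square$

For the smallest permitted $\epsilon$, Algorithm 1 of [11] therefore takes at least $(2^{n/2-1}-3)/10$ iterations. This holds for every choice of its three step sizes that respects the safeguards at the iterates and keeps the primal step size nonnegative, even a choice made with knowledge of the solution.

## 6 Paths with bounded complementarity

The path of Theorem 2.1 keeps $F$ bounded, but it may make $x^Ts$ very large. We now show that bounding $x^Ts$ as well can destroy even weak polynomiality. The construction is that of Section 3, with a parabola in place of the hyperbola.

Let $k\ge3$ and $J=2^k-1$. The $n=2k+2$ variables are now $x=(\xi,\eta,f,g)$. In this section put $R_i=2^i-1$ and

$$p_0=q_0=0,\qquad p_i=p_{i-1}+2^{i-2}\xi_i,\qquad q_i=q_{i-1}+2^{i-2}R_i\xi_i.$$

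Write $p=p_k/J$ and $q=q_k/J^2$. At $x=e$ we have $p_i=R_i/2$, $p=\frac12$ and $q=\frac13+\frac1{6J}$. Set $a=\frac16-\frac1{6J}+\frac1{J^2}\ge\frac18$. Let $Q'$ be the set of $x\ge0$ satisfying

$$\eta_i+\xi_i=2^{2-i}(R_i-2p_{i-1})\quad(1\le i\le k),\qquad f=J^2\left(q-\tfrac12+ag\right). \tag{16}$$

Then $e\in Q'$. The problem $P'(k)$ has cost vector $c=e$, the rows (16) multiplied by $8J^4$, and the last row $p=1$. Each entry of its data is a rational number with $O(k)$ bits. At the all-ones point, $\|r_P\|=1/2$, $r_D=0$ and $x^Ts=n$. We write $\phi(p)=J^2(p^2-\frac12)$.

**Lemma 6.1** *Every $x\in Q'$ satisfies*

$$\xi_i,\eta_i\le4,\qquad 0\le p\le1,\qquad f\ge\phi(p),\qquad g\le8f/J^2+4.$$

*Every value $p\in[3/4,1]$ is attained by some $x\in Q'$ with $g=0$ and $f\le\phi(p)+1/4$. The problem $P'(k)$ has a feasible solution $x^*$ with $g=0$ and $f=J^2/2$.*

PROOF: Equations (16) give $\xi_i+\eta_i\le4$, $p_i=R_i-p_{i-1}-2^{i-2}\eta_i\le R_i$, and

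$$q_i-p_i^2=q_{i-1}-p_{i-1}^2+4^{i-2}\xi_i\eta_i.$$

Thus $q\ge p^2$, and the first assertion follows.

Taking $\xi_i=0$ gives $p_i=p_{i-1}$, while taking $\eta_i=0$ gives $p_i=R_i-p_{i-1}$. By induction, $(p_k,q_k)=(j,j^2)$ is attainable for each $j\in\{0,\dots,J\}$. Interpolating between consecutive values of $j$ gives $q\le p^2+1/(4J^2)$. For $p\ge3/4$ we may take $g=0$, since then $q>1/2$. The choice $j=J$ gives $x^*$. $\square$

Since $\|x^*\|\le J^2$, no point passes test (2) when $\gamma\ge J^2$. To stop, a method must then reduce the primal infeasibility.

For $G\ge1$, call a point *$G$-bounded* if

$$\max\{\|r_P\|,\|r_D\|,x^Ts\}\le G$$

and at least one of $c^Tx-b^Ty\le G$ and $\|r_D\|\le1/2$ holds. The first alternative covers all points with $\max\{F,x^Ts\}\le G$. The second covers, with $G=n$, every path from the all-ones point on which the two infeasibilities and $x^Ts$ never exceed their initial values.

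**Lemma 6.2** *Suppose that $kG\le J^2/576$. Every $G$-bounded point of $P'(k)$ with $3/4\le p\le7/8$ satisfies*

$$-1\le f-\phi(p)\le1+928kG.$$

PROOF: Put $\delta=1/(8J^2)$. Each row of (16) can be corrected through its own variable $\eta_i$ or $f$. So there is a vector $d$ supported on these variables, with $\|d\|_\infty\le\delta$, such that $x-d$ satisfies (16). The vector $(x-d+\delta e)/(1+\delta)$ lies in $Q'$, and its value of $p$ is at least $p-\delta$. Lemma 6.1 gives

$$f\ge\phi(p-\delta)-2\delta\ge\phi(p)-1,\qquad \xi_i,\eta_i\le5,\qquad g\le8f/J^2+5. \tag{17}$$

Let $\tilde c=A^Ty+s$, so that $\|\tilde c\|_\infty\le2G$, and let $\pi$ be its coordinate for the variable $f$. We claim that $\pi\ge1/16$. This is clear if $\|r_D\|\le1/2$. Otherwise,

$$J^2/16-1\le c^Tx\le G+b^Ty\le G+\tilde c^Tx^*\le G+\pi J^2/2+16kG,$$

and so $\pi\ge1/8-34kG/J^2\ge1/16$.

Put $\hat p=(p-\delta/2)/(1-\delta)\in[p,p+\delta]$, and take $\hat x\in Q'$ for this value as in Lemma 6.1. The vector $u=(1-\delta)\hat x+\delta e+d$ is nonnegative and satisfies $Au=Ax$. Its $f$-coordinate satisfies

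$$u_f\le\phi(p+\delta)+1/4+2\delta\le\phi(p)+1\le J^2,$$

and its other coordinates are at most $5$. Moreover,

$$\tilde c^T(x-u)=s^T(x-u)\le G.$$

Let $h=f-u_f$. We may assume that $h\ge0$, as the upper bound is otherwise immediate. By (17), $g\le8h/J^2+13$. Separating the coordinates in the last display gives

$$\frac h{16}\le G+20kG+2G\left(\frac{8h}{J^2}+13\right)\le29kG+\frac h{32}.$$

Hence $h\le928kG$. $\square$

**Theorem 6.1** *Every path of $G$-bounded points of $P'(k)$ from the all-ones point to a point with $\|Ax-b\|\le1/8$ has at least*

$$\frac{2^k-1}{500\sqrt{kG}}$$

*segments.*

PROOF: We may assume that $kG\le J^2/576$, since the bound is otherwise less than one. Along the path, $p$ goes from $1/2$ to at least $7/8$. Intersect any segment with the slab $3/4\le p\le7/8$, and let $p'$ and $p''$ be the values of $p$ at the ends of the intersection.

Apply the lower bound of Lemma 6.2 at the two ends and the upper bound at the midpoint. This gives

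$$\frac{J^2(p'-p'')^2}{4}\le2+928kG,$$

so $|p'-p''|\le62\sqrt{kG}/J$. These intervals of values of $p$ must cover an interval of length $1/8$, and the bound follows. $\square$

By contrast, Theorem 2.1 gives a path with at most two segments for $P'(k)$ when $\epsilon=1/8$, $\gamma=J^2$ and $\lambda=(2n+3)^{-2}$. With these parameters, the bound in [11, Corollary 4.1 and Section 5] shows that Algorithm 1 reaches $\|Ax-b\|\le1/8$ in $O(n^{5/2})$ iterations. Its iterates have $r_D=0$ and $\|r_P\|\le1$. Theorem 6.1 therefore implies that $x^Ts$ rises from $n$ to $\Omega(2^n/n^6)$ somewhere on the path joining them. The freedom to increase the complementarity is essential to the polynomial bound.

We close with two limitations. The lower bounds of Sections 4 and 5 concern the logarithmic factor in the complexity estimate of [11], and they do not show that its factor $n^{3/2}$ is needed. Also, we do not know whether the square root in Theorem 4.1(b) can be removed.
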